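\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\nf}{\mathsf{n}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\Con}{\mathrm{Con}}

\begin{document}

\begin{frontmatter}

\title{On the Graded Consistency of Conclusions\\ in Classical Logic Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The graded semantics of Grossi and Modgil accept an argument despite a bounded number of unanswered attacks. The paper determines when such a bound also limits the inconsistency of what is concluded, for classical logic arguments that are built from a finite base and attack one another on their premises. First, suppose that fewer than $m$ attackers may have fewer than $n$ counter-attackers, where $2\le m\le n$. Without priorities on the base, the grounded extension has at most $2^{m-1}$ pairwise inconsistent conclusions if $n\ge 2m-2$. Otherwise it can conclude every consistent formula over any prescribed finite vocabulary. With two priority levels this can happen for all such $m$ and $n$. Second, the paper studies conflict-tolerant semantics that impose a bound $m=\mu(n)$ for all $n$ at once. Their conclusions can all be given a probability bounded away from zero, independently of the base, if and only if $\mu$ grows at most exponentially. This holds without priorities, and with priorities under one further condition on defense. Third, without priorities, the same exponential threshold governs semantics in which strength is a continuous decreasing function of the summed strength of the attackers. For the categoriser, a single distribution gives every conclusion of strength $s$ probability at least $\exp(1-s^{-2})$, and the order of the exponent is optimal.
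\end{abstract}

\end{frontmatter}

\section{Introduction}

Argumentation resolves conflicts in a body of information by building arguments from it and evaluating the attacks between them. In Dung's theory \cite{dung} the evaluation sees only the attack graph. Its use as an account of reasoning therefore depends on results showing that conditions on the graph have the intended effect on the conclusions. The most basic such requirement is the consistency postulate \cite{caminada}. It holds when arguments are classical proofs that attack one another on their premises: the conclusions of a Dung extension then have a common model \cite{gorogiannis,modgil}.

Grossi and Modgil \cite{gm} generalise Dung's semantics by counting. In their \emph{graded} semantics an accepted argument must have fewer than $\ell$ accepted attackers, and fewer than $m$ attackers that are answered by fewer than $n$ accepted arguments. Dung's theory is the case $\ell=m=n=1$. They apply these semantics to the classical logic frameworks that characterise Brewka's Preferred Subtheories \cite{brewka}.

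\paragraph{Context: tolerating conflict in instantiated argumentation}
When $\ell,m>1$ a graded extension may contain arguments for contradictory claims. In closing, \cite{gm} proposes to turn this into a source of paraconsistent non-monotonic logics. It expects the bound on conflict to hold explosion in check, and it suggests adapting the rationality postulates accordingly. The difficulty is that a bound on attacks does not obviously say anything about conclusions.

\begin{example}\label{ex:intro}
Consider $N$ mutually exclusive hypotheses. Each follows from two premises of its own, a report and a rule for interpreting it, and each of these premises is contradicted by one otherwise uncontested source. Let $\ell=m=n=3$. The argument for a hypothesis is attacked by two sources, which is tolerated. The conflict between two hypotheses enters the graph only through arguments that use three of their four premises against the fourth. Such an argument is attacked by three sources, so it counts as answered. Hence all $N$ hypotheses are sceptically justified, however large $N$ is.
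\end{example}

In the example, small doubts add up along exactly those arguments that would expose a contradiction. The question is which ways of counting prevent this.

\paragraph{Paper Contribution}
We answer this question for the classical logic frameworks of \cite{gm} over finite bases. We measure consistency as Knight does \cite{knight}: a set of formulae is \emph{$\eta$-consistent} if some probability distribution gives each member probability at least $\eta$. A semantics is \emph{sound} if its conclusions are $\eta$-consistent for an $\eta>0$ that does not depend on the base. The usual postulate is the case $\eta=1$. A base without priorities is called \emph{flat}.

\emph{First}, we determine what a single grade $2\le m\le n$ guarantees about the grounded extension. On flat bases it controls, up to a factor $2^{m-1}$, the contradictions among at most $\lfloor n/(m-1)\rfloor$ conclusions, and it gives no control over larger ones (Theorem~\ref{thm:depth}). In particular, the behaviour in Example~\ref{ex:intro} is possible exactly when $n<2m-2$. With priorities it is possible at every such grade. So the expectation of \cite{gm} fails in general, and none of these semantics is sound.

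\emph{Second}, we show how soundness can be obtained. We require an extension to meet a grade $m=\mu(n)$ for every $n$ simultaneously. Our main result is that a conflict-tolerant semantics of this kind is sound on flat bases \emph{if and only if $\mu$ grows at most exponentially} (Theorem~\ref{thm:main}). The same holds with priorities, once defense is subject to one further condition that is redundant in Dung's case. For example, meeting all the grades $m=n\ge \ell$ then guarantees $\eta=2^{1-3\ell}$, while $\eta\le 2^{1-\ell}$ is unavoidable.

\emph{Third}, we treat propagation-based semantics, in which the strength of an argument is a continuous decreasing function of the summed strength of its attackers. On flat bases, such a semantics is sound if and only if that function decays at most exponentially (Theorem~\ref{thm:prop}). Thus the categoriser of Besnard and Hunter \cite{bh}, which is given no probabilities and sees only the graph, yields lower bounds for a genuine probability function on conclusions. We determine the best such bound up to a constant in the exponent (Theorem~\ref{thm:cat}).

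\paragraph{Outline of the paper}
The paper has three parts. \fbox{Part 1} recalls the background (Section~\ref{sec:prelim}) and introduces our semantics, postulates and main tool (Section~\ref{sec:standards}). \fbox{Part 2} studies single grades (Section~\ref{sec:single}) and characterises soundness (Section~\ref{sec:sound}). \fbox{Part 3} turns to propagation-based semantics (Section~\ref{sec:prop}) and related work (Section~\ref{sec:related}). Section~\ref{sec:concl} concludes.

\section{Preliminaries: Graded and Instantiated Argumentation}\label{sec:prelim}

\subsection{Graded Semantics}

A framework is a pair $\langle\A,\to\rangle$ with ${\to}\subseteq\A^2$. We read $B\to A$ as `$B$ defeats $A$'. An argument is \emph{$n$-unanswered} by $X\subseteq\A$ if it has fewer than $n$ defeaters in $X$.

\begin{definition}[Graded semantics \cite{gm}]
For positive integers $\ell,m,n$, let $\nf_\ell(X)$ be the set of arguments with fewer than $\ell$ defeaters in $X$, and let
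\[
\df^m_n(X)=\nf_m(\nf_n(X)).
\]
A set $X$ is \emph{$\ell$-conflict-free} if $X\subseteq\nf_\ell(X)$. Such a set is \emph{$\ell mn$-admissible} if $X\subseteq\df^m_n(X)$, and \emph{$\ell mn$-complete} if $X=\df^m_n(X)$. The least complete extension is the \emph{grounded} one.
\end{definition}

So $A\in\df^m_n(X)$ when fewer than $m$ of its defeaters are $n$-unanswered by $X$. The function $\nf_\ell$ is antitone and $\df^m_n$ is monotone. Graded preferred and stable extensions are particular complete extensions. Our positive results concern admissible sets and our negative results concern the grounded extension, so these need no separate treatment.

\subsection{Classical Logic Frameworks}

A \emph{base} $\B$ is a finite set of individually consistent propositional formulae, the \emph{premises}, with a total preorder of priority. It is \emph{flat} if all premises have equal priority. We identify $\neg\neg\beta$ with $\beta$, so that each premise has one contrary.

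\begin{definition}[Framework of a base \cite{modgil,gm}]
An \emph{argument} is a pair $(\Gamma,\alpha)$ where $\Gamma\subseteq\B$ is consistent and minimal such that $\Gamma\vdash\alpha$. An argument $(\Gamma',\neg\beta)$ \emph{defeats} $(\Gamma,\alpha)$ if $\beta\in\Gamma$ and no member of $\Gamma'$ has strictly lower priority than $\beta$. We write $\Con(X)$ for the set of conclusions of the arguments in $X$.
\end{definition}

On a flat base every attack on a premise is a defeat. A \emph{conflict} is a minimal inconsistent set $e\subseteq\B$, and $W(e)$ is the set of its members of lowest priority. On a flat base $W(e)=e$. For $\beta\in W(e)$ we write $e-\beta$ for $e\setminus\{\beta\}$ and put $B_{e,\beta}=(e-\beta,\neg\beta)$. For $X\subseteq\A$ define the \emph{doubt} cast by $X$ on a premise, and on a set of premises, by
\[
\delta_X(\beta)=|\{e : \beta\in W(e),\ B_{e,\beta}\in X\}|,\qquad \delta_X(\Gamma)=\sum_{\beta\in\Gamma}\delta_X(\beta).
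\]

\begin{fact}\label{fact:defeaters}
The defeaters of $(\Gamma,\alpha)$ are the arguments $B_{e,\beta}$ with $\beta\in W(e)\cap\Gamma$, and distinct pairs $(e,\beta)$ give distinct defeaters. Exactly $\delta_X(\Gamma)$ of them belong to $X$.
\end{fact}
\begin{proof}
A set $\Gamma'$ is consistent and minimal with $\Gamma'\vdash\neg\beta$ if and only if $\beta\notin\Gamma'$ and $\Gamma'\cup\{\beta\}$ is a conflict. The priority condition then says that $\beta\in W(\Gamma'\cup\{\beta\})$. The pair $(e,\beta)$ can be read off from $B_{e,\beta}$.
\end{proof}

The next lemma lets us specify bases by their conflicts.

\begin{lemma}\label{lem:realise}
Let $\HH$ be a family of subsets of a finite set $U$, each of size at least two and none including another. Call $I\subseteq U$ \emph{independent} if it includes no member of $\HH$. Let $\Gamma_1,\dots,\Gamma_N$ ($N\ge0$) be non-empty independent sets, and let $\varphi_1,\dots,\varphi_N$ be formulae such that $\{\varphi_i:\Gamma_i\subseteq I\}$ is consistent for every independent $I$. Then $U$ can be identified with a flat base whose conflicts are the members of $\HH$ and in which $\Gamma_i\vdash\varphi_i$ for all $i$.
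\end{lemma}
\begin{proof}
Take a fresh atom $p_u$ for each $u\in U$, and identify $u$ with $p_u\wedge\tau$, where
\[
\tau=\bigwedge_{e\in\HH}\neg\bigwedge_{u\in e}p_u\ \wedge\ \bigwedge_{i\le N}\Big(\big(\bigwedge_{u\in\Gamma_i}p_u\big)\to\varphi_i\Big).
\]
Clearly $\Gamma_i\vdash\varphi_i$, and a set that is not independent is inconsistent. If $I$ is independent, take a model of $\{\varphi_i:\Gamma_i\subseteq I\}$ and make $p_u$ true exactly for $u\in I$. This satisfies $\tau$, and hence $I$.
\end{proof}

For a finite non-empty set $Q$ of atoms, the \emph{states} over $Q$ are the $2^{|Q|}$ conjunctions containing one literal for each atom. They are pairwise inconsistent, and every consistent formula over $Q$ follows from one of them.

\section{Standards of Defense and Degrees of Consistency}\label{sec:standards}

\subsection{Standards of Defense}

A single grade ignores a defeater altogether once it has $n$ answers, no matter how many such defeaters there are. It is natural to let well answered defeaters still count for something. This is achieved by imposing several grades at once.

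\begin{definition}[Standards]
A \emph{standard} with \emph{tolerance} $\ell\ge1$ is a non-decreasing function $\mu:\{\ell,\ell+1,\dots\}\to\mathbb N\cup\{\infty\}$ with $\mu(\ell)=\ell$. Its defense function is
\[
\df_\mu(X)=\bigcap_{n\,:\,\mu(n)<\infty}\df^{\mu(n)}_n(X).
\]
An $\ell$-conflict-free set $X$ is \emph{$\mu$-admissible} if $X\subseteq\df_\mu(X)$, and \emph{$\mu$-complete} if $X=\df_\mu(X)$.
\end{definition}

For $m\le n$, the \emph{single grade} $[m,n]$ is the standard with tolerance $m$ that takes the value $m$ up to $n$ and the value $\infty$ afterwards. Dung's standard is $[1,1]$. The \emph{diagonal standard} with tolerance $\ell$ is $\mu(n)=n$.

\begin{fact}\label{fact:basic}
Let $\mu$ be a standard with tolerance $\ell$.
\begin{enumerate}
\item[(i)] The least fixpoint of $\df_\mu$ is $\ell$-conflict-free. We call it the \emph{$\mu$-grounded extension}. It contains every argument with fewer than $\ell$ defeaters.
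\item[(ii)] If a $\mu$-complete set contains $(\Gamma,\alpha)$, it contains all arguments with premises within $\Gamma$. So it concludes every consequence of $\Gamma$.
\item[(iii)] The $[m,n]$-grounded extension is the $kmn$-grounded extension for every $k\ge m$. If $m\le k\le n$, the $[m,n]$-admissible sets are the $kmn$-admissible sets.
\end{enumerate}
\end{fact}
\begin{proof}
\fbox{(i)} Let $L$ be the least fixpoint of $\nf_\ell\circ\nf_\ell$. Then $\nf_\ell(L)$ is also a fixpoint, so $L\subseteq\nf_\ell(L)$. Since $\df_\mu(X)\subseteq\nf_\ell(\nf_\ell(X))$ for all $X$, the least fixpoint of the monotone function $\df_\mu$ is a subset of $L$. It is therefore $\ell$-conflict-free. The last claim holds because $\mu\ge\ell$.

\fbox{(ii)} By Fact~\ref{fact:defeaters}, shrinking the premises shrinks the set of defeaters.

\fbox{(iii)} For $j\le n$ a $j$-unanswered argument is $n$-unanswered, so $\df_{[m,n]}=\df^m_n$. With (i) this gives the first claim. If $X$ is $kmn$-admissible and $k\le n$, every member of $X$ is $n$-unanswered by $X$. Hence $X$ is $m$-conflict-free. The converse is immediate from $m\le k$.
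\end{proof}

\subsection{Graded Consistency Postulates}

Since arguments have consistent premises, no semantics derives an unrelated formula from a contradiction. What is at issue is whether the inconsistency of the conclusions is bounded in terms of the semantics alone.

\begin{definition}[Degrees of consistency]
A set $\Phi$ of formulae is \emph{$r$-wise consistent} if each of its subsets of size at most $r$ is consistent. It is \emph{$\eta$-consistent} \cite{knight} if there is a probability distribution $P$ on truth assignments with $P(\varphi)\ge\eta$ for all $\varphi\in\Phi$.
\end{definition}

\begin{definition}[Explosion and soundness]\label{def:sound}
On a given class of bases, a standard $\mu$ is
\begin{itemize}
\item \emph{explosive} if for every finite set $Q$ of atoms there is a base whose $\mu$-grounded extension concludes every consistent formula over $Q$;
\item \emph{sound} if there is an $\eta>0$ such that $\Con(E)$ is $\eta$-consistent for every base and every $\mu$-admissible set $E$.
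\end{itemize}
\end{definition}

By averaging, any finite list of formulae from an $\eta$-consistent set has a model of at least a fraction $\eta$ of its entries. In particular, a sound standard is not explosive.

\begin{remark}
One might ask instead that the conclusions split into boundedly many consistent sets, as in \cite{schotch}. No standard with $\ell\ge3$ achieves this. On the flat base $\{p_i,\neg p_i:i\le N\}$ it concludes $p_i\wedge\neg p_j$ for all $i\ne j$, by Fact~\ref{fact:basic}(i). A family of models covering these formulae separates any two atoms, so it has at least $\log_2N$ members.
\end{remark}

\subsection{Random Deletion}

All our positive results come from one construction. We discard premises at random, and then break each remaining conflict at a random place. We use Harris's inequality \cite{harris,alon}: for finitely many independent random bits, the expectation of a product of non-negative non-increasing functions is at least the product of their expectations.

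\begin{lemma}\label{lem:delete}
Let $\HH$ be a set of conflicts, and choose a non-empty $V(e)\subseteq e$ for each $e\in\HH$. Choose $x_\beta\in[0,1]$ for each $\beta\in\B$, and put
\[
x(\Gamma)=\prod_{\beta\in\Gamma}x_\beta,\qquad
L(\Gamma)=\sum_{e\in\HH}|V(e)\cap\Gamma|\;x(e\setminus\Gamma).
\]
There is a random set $I\subseteq\B$, never including a member of $\HH$, such that for all $\Gamma\subseteq\B$:
\begin{enumerate}
\item[(a)] if no $V(e)$ is included in $\Gamma$, then $\Pr(\Gamma\subseteq I)\ge x(\Gamma)\,2^{-L(\Gamma)}$;
\item[(b)] if $x(e\setminus\Gamma)\le\frac12$ whenever $V(e)\subseteq\Gamma$, then $\Pr(\Gamma\subseteq I)\ge x(\Gamma)\,4^{-L(\Gamma)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form $S$ by keeping each $\beta$ independently with probability $x_\beta$. For each $e\in\HH$ with $e\subseteq S$, independently mark a uniformly chosen member of $V(e)$. Let $I$ consist of the unmarked members of $S$. Then $I$ includes no member of $\HH$.

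Fix $\Gamma$, where we may assume $x(\Gamma)>0$. Write $j_e=|V(e)\cap\Gamma|$ and $y_e=x(e\setminus\Gamma)$. Given $S\supseteq\Gamma$, the probability that no member of $\Gamma$ is marked is
\[
\prod_{e\in\HH}\Big(1-\frac{j_e}{|V(e)|}\,\mathbf 1[e\setminus\Gamma\subseteq S]\Big).
\]
Each factor is a non-negative non-increasing function of $S\setminus\Gamma$. Harris's inequality therefore gives
\begin{equation}\label{eq:harris}
\Pr(\Gamma\subseteq I)\ \ge\ x(\Gamma)\prod_{e\in\HH}\Big(1-\frac{j_e\,y_e}{|V(e)|}\Big).
\end{equation}
If $V(e)\not\subseteq\Gamma$, then $|V(e)|\ge j_e+1$. By convexity of $y\mapsto(j_e+1)^{-y}$ on $[0,1]$, the factor for $e$ is at least
\[
1-\frac{j_e\,y_e}{j_e+1}\ \ge\ (j_e+1)^{-y_e}\ \ge\ 2^{-j_ey_e}.
\]
If $V(e)\subseteq\Gamma$ and $y_e\le\frac12$, the factor is $1-y_e\ge4^{-y_e}\ge4^{-j_ey_e}$. Substituting in \eqref{eq:harris} proves both claims.
\end{proof}

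When $\HH$ contains all conflicts, $I$ is consistent. Choosing a model of $I$ then defines a distribution $P$ with
\begin{equation}\label{eq:model}
P(\alpha)\ge\Pr(\Gamma\subseteq I)\qquad\text{for every argument }(\Gamma,\alpha).
\end{equation}

\section{What a Single Grade Guarantees}\label{sec:single}

\subsection{Flat Bases}

Whether a standard controls contradictions among $r$ conclusions depends on just one of its values.

\begin{theorem}\label{thm:depth}
Let $\mu$ be a standard with tolerance $\ell\ge2$, let $r\ge2$, and put $n=r(\ell-1)$.
\begin{enumerate}
\item[(i)] Suppose $\mu(n)<\infty$, and let $E$ be $\mu$-admissible over a flat base. Then every finite $\Phi\subseteq\Con(E)$ has an $r$-wise consistent subset of size at least $2^{1-\mu(n)}|\Phi|$.
\item[(ii)] Suppose $\mu(n)=\infty$. Then every finite $(r-1)$-wise consistent set of formulae is concluded by the $\mu$-grounded extension of some flat base.
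\end{enumerate}
\end{theorem}
\begin{proof}
Note that $n\ge\ell$, so $\mu(n)$ is defined.

\fbox{(i)} Write $\delta=\delta_E$. Since $E$ is $\ell$-conflict-free, $\delta(\Gamma)\le\ell-1$ for all $(\Gamma,\alpha)\in E$. Let $\HH$ consist of the conflicts covered by the premises of at most $r$ members of $E$. Each $e\in\HH$ has $\delta(e)\le n$. Put
\[
V(e)=\{\beta\in e:\delta(e-\beta)<n\}.
\]
If $\delta(e)<n$, then $V(e)=e$, which is inconsistent. If $\delta(e)=n$, then $V(e)=\{\beta\in e:\delta(\beta)>0\}$, so $\delta(V(e))=n>\ell-1$. In both cases $V(e)$ is non-empty and is not included in the premises of any member of $E$.

Apply Lemma~\ref{lem:delete}(a) with all $x_\beta=1$. For $(\Gamma,\alpha)\in E$, the number $L(\Gamma)$ counts the pairs $(e,\beta)$ with $e\in\HH$ and $\beta\in V(e)\cap\Gamma$. These give distinct $n$-unanswered defeaters, so $L(\Gamma)\le\mu(n)-1$ and $\Pr(\Gamma\subseteq I)\ge2^{1-\mu(n)}$.

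Choose one argument in $E$ for each member of $\Phi$. For some outcome, $I$ includes the premises of at least $2^{1-\mu(n)}|\Phi|$ of them. Any $r$ or fewer of these have jointly consistent premises, since otherwise $I$ would include a member of $\HH$.

\fbox{(ii)} Let the set be $\{\varphi_1,\dots,\varphi_N\}$. Take elements $a_{ij},b_{ij}$ for $i\le N$ and $j\le\ell-1$, and put $\Gamma_i=\{a_{ij}:j\le\ell-1\}$. As conflicts take
\begin{itemize}
\item the pairs $\{a_{ij},b_{ij}\}$, and
\item the unions $\bigcup_{i\in J}\Gamma_i$ for which $\{\varphi_i:i\in J\}$ is minimal inconsistent.
\end{itemize}
Each such $J$ has at least $r$ members. Lemma~\ref{lem:realise} provides a flat base with these conflicts in which $\Gamma_i\vdash\varphi_i$. Let $E$ be its $\mu$-grounded extension.

The argument $(\{b_{ij}\},\neg a_{ij})$ has one defeater, so it is in $E$. Thus $\delta_E(a_{ij})\ge1$. A defeater arising from a conflict of the second kind has at least $n-1$ premises of the form $a_{ij}$, and hence at least $n-1$ defeaters in $E$.

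Now let $A$ be an argument for $\varphi_i$ with premises within $\Gamma_i$. For $k<n$, its $k$-unanswered defeaters all arise from pairs, so there are at most $\ell-1$ of them. For $k\ge n$ we have $\mu(k)=\infty$. Hence $A\in\df_\mu(E)=E$.
\end{proof}

For the single grade $[m,n]$ with $m\ge2$, case (i) applies exactly when $r\le n/(m-1)$. The parameters thus have separate logical meanings. The ratio $n/(m-1)$ bounds the size of the contradictions that are noticed, and $m-1$ is the number of bits of inconsistency allowed among those.

\begin{corollary}\label{cor:explode}
On flat bases, a standard with tolerance $\ell\ge2$ is explosive if and only if $\mu(2\ell-2)=\infty$. In particular, for $2\le m\le n$ the grade $[m,n]$ is explosive if and only if $n<2m-2$. If $n\ge2m-2$, the largest possible number of pairwise inconsistent conclusions of an $[m,n]$-admissible set is exactly $2^{m-1}$, and a grounded extension attains it.
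\end{corollary}
\begin{proof}
Take $r=2$ in Theorem~\ref{thm:depth}. Case (i) bounds the number of pairwise inconsistent conclusions by $2^{\mu(2\ell-2)-1}$. Case (ii), applied to the states over $Q$, gives explosion by Fact~\ref{fact:basic}(ii). Finally, on the base $\{p_i,\neg p_i:i\le m-1\}$ each of the $2^{m-1}$ states has an argument with $m-1$ defeaters, which lies in the grounded extension.
\end{proof}

So among the semantics with $\ell=m=n$, grade $2$ is the only conflict-tolerant one that is not explosive on flat bases.

\subsection{Prioritised Bases}

With priorities there is no threshold. A version of the lottery paradox \cite{kyburg} suffices.

\begin{proposition}\label{prop:lottery}
Every standard with tolerance $\ell\ge2$ is explosive on bases with two priority levels.
\end{proposition}
\begin{proof}
Let $\omega_1,\dots,\omega_N$ be the states over $Q$, and let $p_1,\dots,p_N$ be fresh atoms. Take $\neg p_1,\dots,\neg p_N$ with high priority and $\lambda=\bigvee_i(p_i\wedge\omega_i)$ with low priority. The only conflict is $\B$ itself, and $W(\B)=\{\lambda\}$. So every argument has at most one defeater and belongs to the grounded extension. The consistent set $\B\setminus\{\neg p_i\}$ entails $\omega_i$.
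\end{proof}

\section{Probabilistic Soundness}\label{sec:sound}

\subsection{Guarded Defense}

In Proposition~\ref{prop:lottery} the premise $\lambda$ is tolerated although it is refuted by stronger premises that nobody questions. We exclude just this situation.

\begin{definition}[Guard]
An argument $(\Gamma,\alpha)$ is \emph{overruled} with respect to $X$ if there is a conflict $e$ with $W(e)\subseteq\Gamma$ and $\delta_X(e\setminus\Gamma)=0$. The \emph{guarded} version of a standard $\mu$ is obtained by removing the overruled arguments from $\df_\mu(X)$.
\end{definition}

The guarded defense function is monotone and lies below $\df_\mu$. As in Fact~\ref{fact:basic}(i), its least fixpoint is $\ell$-conflict-free, so a guarded grounded extension always exists. Admissibility and soundness are defined as before.

\begin{fact}\label{fact:guard}
The guard has no effect on flat bases. If $\ell=1$, it has no effect on the admissible or complete sets of any base.
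\end{fact}
\begin{proof}
On a flat base $W(e)=e$, which is not included in any consistent set. Now let $\ell=1$, let $X$ be $1$-conflict-free, and let $(\Gamma,\alpha)\in\df_\mu(X)$. Every defeater of this argument is defeated by $X$, and so lies outside $X$. Thus $\delta_X(\Gamma)=0$. If $W(e)\subseteq\Gamma$, take $\beta\in W(e)$. Then $B_{e,\beta}$ is a defeater, so $\delta_X(e\setminus\Gamma)=\delta_X(e-\beta)\ge1$.
\end{proof}

Guarded standards therefore still generalise the argumentative characterisation of Preferred Subtheories in \cite{modgil}.

\subsection{A Graded Consistency Theorem}

The idea is to let each accepted defeater destroy its target with a fixed probability. An accepted argument faces few such risks, while a defeater with many answers survives only with exponentially small probability. We use the conventions $0^0=1$ and $0\cdot\infty=0$.

\begin{theorem}\label{thm:bound}
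Let $\mu$ be a standard with tolerance $\ell\ge1$, let $0\le\rho<1$, and put
\[
T=(1-\rho)\sum_{j\ge0}\rho^j\big(\mu(\ell+j)-1\big).
\]
\begin{enumerate}
\item[(i)] If $E$ is $\mu$-admissible over a flat base, then $\Con(E)$ is $\rho^{\ell-1}2^{-T}$-consistent.
\item[(ii)] If $E$ is guarded $\mu$-admissible over any base and $\rho\le\frac12$, then $\Con(E)$ is $\rho^{\ell-1}4^{-T}$-consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\delta=\delta_E$. Apply Lemma~\ref{lem:delete} to the set of all conflicts, with $V(e)=W(e)$ and $x_\beta=\rho^{\delta(\beta)}$. Let $A=(\Gamma,\alpha)\in E$. Then $\delta(\Gamma)\le\ell-1$, so $x(\Gamma)\ge\rho^{\ell-1}$. By Fact~\ref{fact:defeaters} and the identity $\rho^h=(1-\rho)\sum_{j\ge h}\rho^j$,
\[
L(\Gamma)=\sum_{B_{e,\beta}\to A}\rho^{\delta(e\setminus\Gamma)}
=(1-\rho)\sum_{j\ge0}\rho^j\,\big|\{B_{e,\beta}\to A:\delta(e\setminus\Gamma)\le j\}\big|.
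\]
If $\delta(e\setminus\Gamma)\le j$, then $\delta(e-\beta)\le j+\delta(\Gamma)<\ell+j$, so $B_{e,\beta}$ is $(\ell+j)$-unanswered. There are at most $\mu(\ell+j)-1$ such defeaters of $A$. Hence $L(\Gamma)\le T$.

On a flat base no $W(e)$ is included in $\Gamma$, and part (a) of the lemma applies. In case (ii), $W(e)\subseteq\Gamma$ implies $\delta(e\setminus\Gamma)\ge1$, because $A$ is not overruled. Then $x(e\setminus\Gamma)\le\rho\le\frac12$, and part (b) applies. The claims follow from \eqref{eq:model}.
\end{proof}

For $\ell=1$ and $\rho=0$ both bounds equal $1$. So the theorem contains the usual consistency postulate for Dung admissible sets as a special case.

\subsection{Characterising the Sound Standards}

For the converse we need a family of bases. For integers $K,s\ge2$, let $\B_{K,s}$ be a flat base with premises $a_i,b_i$ ($i\le Ks$) whose conflicts are the pairs $\{a_i,b_i\}$ and all $s$-element subsets of $\{a_1,\dots,a_{Ks}\}$. It exists by Lemma~\ref{lem:realise}, and it has two properties:
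\begin{enumerate}
\item[(L1)] Each $a_i$ lies in $1+\binom{Ks-1}{s-1}\le(3K)^s$ conflicts.
\item[(L2)] The set $\{a_1,\dots,a_{Ks}\}$ is not $(1/K)$-consistent.
\end{enumerate}
The first follows from $\binom{Ks}{s}<(3K)^s$. For the second, a truth assignment satisfies at most $s-1$ of the $a_i$, so their probabilities sum to at most $s-1$.

\begin{theorem}\label{thm:main}
For a standard $\mu$ with tolerance $\ell\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$ with $\mu(n)\le C^n$ for all $n\ge\ell$.
\item[(ii)] The guarded version of $\mu$ is sound on all bases.
\item[(iii)] $\mu$ is sound on flat bases.
\item[(iv)] For some $\eta>0$, the conclusions of the $\mu$-grounded extension of every flat base are $\eta$-consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{(i)$\Rightarrow$(ii)} We have $C>1$. With $\rho=1/(2C)$ the series in Theorem~\ref{thm:bound} converges.

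\fbox{(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)} These follow from Facts~\ref{fact:guard} and~\ref{fact:basic}(i).

\fbox{(iv)$\Rightarrow$(i)} Suppose (i) fails, and let $K\ge2$. There is an $s\ge\ell$ with $\mu(s)>(3K)^s$. Let $E$ be the $\mu$-grounded extension of $\B_{K,s}$. Each argument $(\{b_i\},\neg a_i)$ has one defeater, so $\delta_E(a_i)\ge1$ for all $i$.

Consider $A_i=(\{a_i\},a_i)$. All but one of its defeaters have $s-1$ premises of the form $a_j$, and hence at least $s-1$ defeaters in $E$. So for $\ell\le n<s$, at most one defeater of $A_i$ is $n$-unanswered, and $1<\mu(n)$. For $n\ge s$, (L1) shows that $A_i$ has fewer than $\mu(n)$ defeaters altogether. Thus $A_i\in E$ for every $i$. By (L2), $\Con(E)$ is not $(1/K)$-consistent. Since $K$ was arbitrary, (iv) fails.
\end{proof}

In particular, a conflict-tolerant standard that imposes only finitely many grades is never sound. By Corollary~\ref{cor:explode} and Theorem~\ref{thm:main}, the standards with $\ell\ge2$ fall into three classes on flat bases. Those with $\mu(2\ell-2)=\infty$ are explosive, the exponentially bounded ones are sound, and the others are neither.

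\subsection{The Diagonal Standard}

\begin{corollary}\label{cor:diag}
Under the guarded diagonal standard with tolerance $\ell$, the conclusions of every admissible set are $2^{1-3\ell}$-consistent. On flat bases they are also $2^{1-\ell-3\sqrt\ell}$-consistent. No standard with tolerance $\ell$ guarantees a constant larger than $2^{1-\ell}$.
\end{corollary}
\begin{proof}
Here $T=\ell-1+\rho/(1-\rho)$. Taking $\rho=\frac12$ gives the first bound. Taking $\rho=\sqrt\ell/(1+\sqrt\ell)$ gives $T=\ell-1+\sqrt\ell$ and $\rho^{\ell-1}\ge\exp(-\sqrt\ell)\ge4^{-\sqrt\ell}$, which yields the second. On the flat base $\{p_i,\neg p_i:i\le\ell-1\}$, every standard with tolerance $\ell$ concludes $2^{\ell-1}$ pairwise inconsistent formulae.
\end{proof}

\begin{example}
Take the guarded diagonal standard with $\ell=2$. On the flat base $\{p,\neg p,q\}$ the grounded extension concludes both $p\wedge q$ and $\neg p\wedge q$, but not $\neg q$. Now add a second reason against $p$, the premise $\neg p\wedge s$. The two arguments against $p$ have one defeater each and are accepted, so $p$ is withdrawn. The inference relation is thus paraconsistent, non-monotonic and sensitive to accrual. On the base of Proposition~\ref{prop:lottery} every argument using $\lambda$ is overruled, and the conclusions are those of the unique preferred subtheory.
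\end{example}

\section{Propagation-Based Semantics}\label{sec:prop}

Propagation-based semantics let a defeater count for less as it is more heavily attacked. We now show that the rate of this discount plays the same role as the growth of a standard.

\begin{definition}[Strength assignments]
An \emph{influence function} is a continuous non-increasing $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and $\lim_{t\to\infty}f(t)=0$. An \emph{$f$-assignment} is a function $\sigma:\A\to[0,1]$ with $\sigma(A)=f\big(\sum_{B\to A}\sigma(B)\big)$ for all $A$. We write $\Con_\theta(\sigma)$ for the set of conclusions of the arguments of strength at least $\theta$.
\end{definition}

The categoriser \cite{bh} is the case $f(t)=1/(1+t)$, for which the assignment is unique \cite{pu}. By Fact~\ref{fact:defeaters}, the $f$-assignments are exactly the functions $\sigma(\Gamma,\alpha)=f(c(\Gamma))$, where $c:\B\to[0,\infty)$ is extended additively to sets and satisfies
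\begin{equation}\label{eq:c}
c(\beta)=\sum_{e\,:\,\beta\in W(e)}f\big(c(e-\beta)\big)\qquad(\beta\in\B).
\end{equation}
A solution exists by Brouwer's fixed point theorem.

In analogy with Definition~\ref{def:sound}, $f$ is \emph{explosive} if there is a $\theta>0$ such that, for every finite $Q$, some base has an $f$-assignment $\sigma$ with every consistent formula over $Q$ in $\Con_\theta(\sigma)$. It is \emph{sound} if for each $\theta>0$ there is an $\eta>0$ such that $\Con_\theta(\sigma)$ is $\eta$-consistent for every base and every $f$-assignment.

\subsection{Explosion and Soundness}

\begin{theorem}\label{thm:prop}
Let $f$ be an influence function.
\begin{enumerate}
\item[(i)] On flat bases, $f$ is explosive if and only if it has a zero.
\item[(ii)] On flat bases, $f$ is sound if and only if there are $\kappa,C>0$ with $f(t)\ge\kappa\exp(-Ct)$ for all $t\ge0$.
\item[(iii)] On bases with at most two priority levels, $f$ is explosive.
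\end{enumerate}
\end{theorem}
\begin{proof}
For $0<\theta\le1$ let $t_\theta=\max\{t:f(t)\ge\theta\}$. An argument has strength at least $\theta$ exactly when its premises satisfy $c(\Gamma)\le t_\theta$.

\fbox{(i), $\Leftarrow$} Let $t_0>0$ be the least zero of $f$. For each integer $s\ge1$, the intermediate value theorem gives a $y_s>0$ with $y_s=f((4s-1)y_s)$. Then $(4s-1)y_s<t_0$, so $y_s\to0$. Since $f$ is positive below $t_0$, it follows that $(4s-1)y_s\to t_0$. We can therefore fix $s$ such that $y=y_s$ satisfies $(6s-1)y\ge t_0$.

Let $\omega_1,\dots,\omega_N$ be the states over $Q$. Take disjoint sets $e_1,\dots,e_N$ of size $4s$, and subsets $\Gamma_i\subseteq e_i$ of size $3s$. By Lemma~\ref{lem:realise} there is a flat base with $\Gamma_i\vdash\omega_i$ whose conflicts are the $e_i$ and the sets $\Gamma_i\cup\Gamma_j$ ($i\ne j$). The constant function $c=y$ solves \eqref{eq:c}, because conflicts of the second kind contribute $f((6s-1)y)=0$. Arguments with premises within $\Gamma_i$ have strength at least $f(3sy)\ge y$, and $y$ does not depend on $Q$.

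\fbox{(i), $\Rightarrow$} Let $f$ be positive, fix $\theta$, and put $t=t_\theta$. Apply Lemma~\ref{lem:delete}(a) to the conflicts with $c(e)\le2t$, taking $V(e)=e$ and $x_\beta=1$. Let $\Gamma$ be consistent with $c(\Gamma)\le t$. By \eqref{eq:c}, each pair $(e,\beta)$ counted by $L(\Gamma)$ contributes at least $f(2t)$ to $c(\Gamma)$. Hence $\Pr(\Gamma\subseteq I)\ge2^{-t/f(2t)}$. Two such sets whose union is inconsistent are never both included in $I$. So $\Con_\theta(\sigma)$ has at most $2^{t/f(2t)}$ pairwise inconsistent members.

\fbox{(ii), $\Leftarrow$} Apply Lemma~\ref{lem:delete}(a) to all conflicts, with $V(e)=e$ and $x_\beta=\exp(-Cc(\beta))$. Let $(\Gamma,\alpha)$ be an argument and put $t=c(\Gamma)$. For $\beta\in e\cap\Gamma$ we have $c(e-\beta)\le c(e\setminus\Gamma)+t$, so
\[
x(e\setminus\Gamma)\le\exp(Ct)\exp\big(-Cc(e-\beta)\big)\le\kappa^{-1}\exp(Ct)\,f\big(c(e-\beta)\big).
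\]
Summing over the pairs $(e,\beta)$ and using \eqref{eq:c} gives $L(\Gamma)\le\kappa^{-1}t\exp(Ct)$. By \eqref{eq:model},
\[
P(\alpha)\ge\exp(-Ct)\,2^{-\kappa^{-1}t\exp(Ct)}.
\]
For $t\le t_\theta$ this is bounded away from zero.

\fbox{(ii), $\Rightarrow$} Let $f$ be sound. By (i) it is positive. Put $\gamma=f(1)$, and choose an integer $K\ge2$ such that $1/K$ serves as $\eta$ for $\theta=f(2)$. We claim that
\begin{equation}\label{eq:decay}
f\big((s-1)\gamma\big)>(3K)^{-s}\qquad\text{for all integers }s\ge2.
\end{equation}
Suppose this fails for $s$, and take any solution $c$ of \eqref{eq:c} on $\B_{K,s}$. Each $b_i$ lies in one conflict, so $c(b_i)\le1$ and hence $c(a_i)\ge\gamma$. By (L1),
\[
c(a_i)\le1+(3K)^sf\big((s-1)\gamma\big)\le2 .
\]
So every $a_i$ belongs to $\Con_\theta(\sigma)$, contradicting (L2). This proves \eqref{eq:decay}. For $t\ge0$, take $s=\lfloor t/\gamma\rfloor+2$ to obtain $f(t)>(3K)^{-2-t/\gamma}$.

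\fbox{(iii)} If $f$ has a zero, use (i). Otherwise use the base of Proposition~\ref{prop:lottery}, in which every argument has strength at least $f(1)>0$.
\end{proof}

\subsection{The Categoriser}

For the categoriser we can find the right order of the bound.

\begin{theorem}\label{thm:cat}
Let $\sigma$ be the categoriser assignment over a flat base. There is a probability distribution $P$ on truth assignments such that
\[
P(\alpha)\ \ge\ \exp\big(1-\sigma(A)^{-2}\big)\qquad\text{for every argument }A=(\Gamma,\alpha).
\]
Conversely, for every $M\ge1$ some flat base has $2^M$ arguments of strength at least $1/(1+4\sqrt M)$ with pairwise inconsistent conclusions. Hence the best consistency constant for $\Con_\theta(\sigma)$ over all flat bases is $\exp(-\Theta(\theta^{-2}))$ as $\theta\to0$.
\end{theorem}
\begin{proof}
\fbox{Lower bound} Apply Lemma~\ref{lem:delete}(a) to all conflicts, with $V(e)=e$ and $x_\beta=\exp(-c(\beta))$. Put $t=c(\Gamma)$, so that $1+t=1/\sigma(A)$. For $\beta\in e\cap\Gamma$ and $h=c(e\setminus\Gamma)$,
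\[
x(e\setminus\Gamma)=\exp(-h)\le\frac1{1+h}\le\frac{1+t}{1+h+t}\le\frac{1+t}{1+c(e-\beta)}.
\]
Summing and using \eqref{eq:c} gives $L(\Gamma)\le t(1+t)$. Therefore
\[
P(\alpha)\ge\exp(-t)\,2^{-t(1+t)}\ge\exp\big(1-(1+t)^2\big).
\]

\fbox{Upper bound} Take elements $a,b,u_1,v_1,\dots,u_M,v_M$ and the conflicts $\{a,b,u_i,v_i\}$ for $i\le M$. There are $2^M$ sets $\Gamma$ consisting of $a$, $b$ and exactly one of $u_i,v_i$ for each $i$. They are independent, and no independent set includes two of them. By Lemma~\ref{lem:realise} we can make them entail the $2^M$ states over $M$ atoms.

By Brouwer's theorem there is a pair $(y,z)\in[0,M]\times[0,1]$ with
\[
y=\frac{M}{1+y+2z},\qquad z=\frac1{1+2y+z}.
\]
Then $c(a)=c(b)=y$ and $c(u_i)=c(v_i)=z$ solve \eqref{eq:c}. The first equation gives $y\le\sqrt M$, and
\[
Mz=y\,\frac{1+y+2z}{1+2y+z}\le2y .
\]
So each of the sets $\Gamma$ has $c(\Gamma)=2y+Mz\le4\sqrt M$.
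\end{proof}

The same distribution serves all arguments, and its bound tends to $1$ with the strength. Thus on a flat base, conclusions that the categoriser rates as nearly certain can all be made nearly certain together.

\section{Related Work}\label{sec:related}

\subsection{Consistency in Instantiated Argumentation}

The link between stable extensions and maximal consistent subsets goes back to Cayrol \cite{cayrol}, and its prioritised form is in \cite{modgil}. The rationality postulates are due to Caminada and Amgoud \cite{caminada}. They are studied for classical attack relations in \cite{gorogiannis}, and remain a design goal in recent work such as \cite{cramer}. These works ask for outright consistency, which conflict-tolerant semantics give up on purpose. Theorem~\ref{thm:bound} extends the consistency result for attacks on premises to such semantics.

Conflict-freeness is relaxed by a global budget in \cite{dunne} and by local counts in \cite{gm}. Tan, Zhu and Zhang \cite{tan} develop the abstract theory of the latter. We know of no earlier bound on the logical inconsistency of graded extensions.

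\subsection{Rankings and Probabilities}

Amgoud and Ben-Naim \cite{amgoud} use argument rankings to rank the conclusions of an inconsistent base. Heyninck, Raddaoui and Stra{\ss}er \cite{heyninck} show that ranking semantics for logical argumentation induce measures of how far each formula is to blame for inconsistency. This is the work closest to Section~\ref{sec:prop}, and our function $c$ is a measure in that spirit. Premises and arguments are also evaluated jointly in \cite{premise}. Our results concern a different question, namely how far the highly ranked conclusions can be true together.

Probabilistic approaches to logical argumentation, such as Hunter's \cite{hunter}, start from a distribution on models and derive the strength of arguments. We go in the opposite direction.

\subsection{Sources of the Methods}

The notion of $\eta$-consistency is Knight's \cite{knight}. The bases in Proposition~\ref{prop:lottery} and Theorem~\ref{thm:main} are variations on Kyburg's lottery \cite{kyburg}. Lemma~\ref{lem:delete} combines the standard method of sampling followed by alteration with Harris's inequality \cite{alon}. Bounding a family by giving its members disjoint survival events, as in Corollary~\ref{cor:explode}, is the usual proof of Hansel's lemma \cite{hansel}.

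\section{Conclusions and Future Work}\label{sec:concl}

\paragraph{Summary}
Bounding the attacks within an extension does not by itself bound the inconsistency of its conclusions. On finite flat bases, a single conflict-tolerant grade controls only contradictions of bounded size, and with priorities it is explosive. A probabilistic form of the consistency postulate is regained when grades are imposed simultaneously, and exactly when the number of tolerated defeaters grows at most exponentially in the number of answers they receive. With the guard, this gives sound paraconsistent non-monotonic inference relations on prioritised bases. On flat bases the same threshold separates the sound influence functions from the unsound ones.

\paragraph{Future work}
Our results concern attacks on single premises. Rebuttals, and attacks on conjunctions of premises, change the counts and need their own analysis. For the semantics of \cite{gm} with $\ell>n$, our positive results cover only the grounded extension. The optimal constants in Corollary~\ref{cor:diag} are also open.

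The guard inspects premises and not only the defeat graph. Proposition~\ref{prop:lottery} shows that a sound semantics cannot accept every argument with a single defeater. It would be useful to find an enriched graph on which the guard becomes an abstract condition, and to find its counterpart for propagation-based semantics.

\end{document}
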